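\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{bm,amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\bm{A}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Separate Sensing of Non-uniformly Sparse Signals\\ Is Optimal at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the blocks of a non-uniformly sparse signal should share measurements. The signal has a fixed number of blocks, each with its own sparsity rate, and the measurement matrix has a budget of rows and of power. The criterion is the ratio of the mean squared error to the noise variance, for large dimensions and low noise. For independent entries whose nonzero values have finite variance and finite Fisher information, we find the exact minimum over all matrices and all decoders. It is attained by measuring each block separately, with an explicit allocation of rows and power. Moreover, every optimal design of bounded spectral norm makes blocks of different sparsity asymptotically orthogonal. For least squares constrained by the true $\ell_1$ norm of each block, separate sensing is again optimal, among all ensembles that are rotation invariant within blocks and also among the Gaussian ones. When the sparsity rates differ, it strictly improves on the optimal power allocation of Zhao and Dai, by a factor that can be arbitrarily large. The main tool is a finite-dimensional inequality, valid for every matrix, that charges a cost in rows for mixing columns.
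\end{abstract}

\section{Introduction}

Consider the recovery of a sparse vector $\bm{x}\in\R^n$ from
\begin{equation}
\bm{y}=\A\bm{x}+\sigma\bm{w},\label{eq:model}
\end{equation}
where $\A\in\R^{m\times n}$, $m/n\to\delta<1$, and $\bm{w}\sim\mathcal N(\bm 0,\bm I)$. The signal is non-uniformly sparse: block $k$ holds a fraction $c_k$ of the entries, and these are nonzero at rate $\epsilon_k$. A decoder can exploit the rates through weighted $\ell_1$ minimization \cite{Kha,TR}. Zhao and Dai \cite{ZD} used them in the matrix as well. They scaled the columns of a Gaussian matrix under a total power budget and analyzed approximate message passing (AMP) by a heuristic state evolution. Let $M_k=M^{\#}(\epsilon_k)$ be the minimax mean squared error (MSE) of soft thresholding. Their optimal column power is proportional to $\sqrt{M_k}$, and the resulting minimax MSE is $\sigma^2\Phi_0(\bm M)$, where
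\begin{equation}
\Phi_0(\bm p)=\frac{\left(\sum_kc_k\sqrt{p_k}\right)^2}{1-\bar p/\delta},\qquad\bar p=\sum_kc_kp_k.\label{eq:Phi0}
\end{equation}

In that design every measurement involves every block. Our question is whether this sharing helps. The blocks could instead use disjoint sets of rows, or overlapping sets, or subspaces of $\R^m$ in any relative position. We look for the best of all these arrangements.

Sensing different scales of a signal at different rates is an established practice \cite{TD,AHPR}. Matrices have also been designed by optimizing surrogates for the MSE \cite{SD,Jiang}. These works do not identify the least MSE over all matrices. For uniformly sparse signals, Cand\`es and Davenport \cite{CD} proved a lower bound for all matrices that is sharp up to constants. Wu and Verd\'u \cite{WV} found the measurement rate above which the noise sensitivity is finite. Haikin, Gavish, Mixon and Zamir \cite{HGMZ} conjectured that no unit-norm frame has better random submatrices than those given by the MANOVA law, and the corresponding bounds on the moments of orders two to four are in \cite{HZG}. The low-noise error of $\ell_1$-constrained least squares is known for one Gaussian block \cite{OTH} and for one row-orthogonal block \cite{TH}. Even a sharp bound for one block does not decide our question, because in a joint design each block can use all $m$ rows.

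Our technique assigns to each column a number of rows, determined by its power and its estimation error, and bounds the sum of these numbers. This form of accounting comes from the effective bandwidths of Tse and Hanly \cite{THa} and of Viswanath, Anantharam and Tse \cite{VAT}. Their results concern multiple access with random signatures, or with signatures designed for a known set of active users. Here the matrix is arbitrary and is chosen before the support. We handle the random support through an exact orthogonality relation between normalized residuals. To pass to $\ell_1$ decoding we use the intrinsic volumes of descent cones \cite{ALMT}.

The main contribution is a separation principle. Theorem \ref{thm:rows} bounds the total row usage of any matrix, with an explicit penalty for mixing. Theorem \ref{thm:opt} deduces that, for smooth amplitude distributions, a block-diagonal design minimizes the low-noise MSE over all matrices and decoders. It also shows that optimal designs of bounded norm must separate blocks of different sparsity. Theorem \ref{thm:l1} proves the optimality of separate sensing for $\ell_1$-constrained least squares, over ensembles that are rotation invariant within blocks. This class contains the design of \cite{ZD}. Whenever the rates differ, that design is suboptimal even among Gaussian matrices with independent entries.

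\section{Problem Formulation and Preliminaries}

A simple calculation suggests the answer. Give block $k$ its own Gaussian matrix, with $\delta_k$ rows per entry and column power $\sigma_k^2$. By \cite{DMM}, AMP on this block has minimax MSE $\sigma^2M_k/(\sigma_k^2(1-M_k/\delta_k))$. With the proportional split $\delta_k=\delta M_k/\bar M$ and the best powers, the overall MSE is exactly $\sigma^2\Phi_0(\bm M)$. Thus separation loses nothing relative to \cite{ZD}, and it leaves the $\delta_k$ free to be optimized. The difficulty is to show that no other kind of sharing does better.

We now fix the setting. Partition $[n]$ into a fixed number of blocks $\I_1,\dots,\I_s$ of sizes $n_k$, with $n_k/n\to c_k>0$. The $i$th column of $\A$ is $\A_i$, and $\A_S$ is the submatrix with columns in $S$. The power budget is $\|\A\|_F^2\le n$. A random matrix is always independent of $(\bm x,\bm w)$ and known to the decoder. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

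For $0<p<1$ and $t>p$, put
\[
g_p(t)=\sqrt{\frac{p}{1-p/t}},\qquad f_p(t)=\sqrt{1-p}\;g_p(t).
\]
For $\bm p\in(0,1)^s$ with $\bar p<\delta<1$, define
\begin{align}
\Phi(\bm p)&=\min\Big\{\Big(\sum_kc_kf_{p_k}(\delta_k)\Big)^2:\ p_k<\delta_k\le1,\ \sum_kc_k\delta_k\le\delta\Big\},\label{eq:Phi}\\
\Phi_G(\bm p)&=\min\Big\{\Big(\sum_kc_kg_{p_k}(\delta_k)\Big)^2:\ p_k<\delta_k,\ \sum_kc_k\delta_k\le\delta\Big\}.\label{eq:PhiG}
\end{align}
The minimizers are computed in Section \ref{sec:alloc}.

The \emph{separate orthogonal design} for $\bm p$ is block diagonal. Take the minimizer of (\ref{eq:Phi}), and integers $m_k\le n_k$ with $m_k/n_k\to\delta_k$ and $\sum_km_k\le m$. The $k$th diagonal block is $\sigma_k\sqrt{n_k/m_k}\,\bm O_k$, where $\bm O_k$ consists of $m_k$ rows of a Haar orthogonal matrix of order $n_k$. The blocks are independent, and the powers satisfy $\sigma_k^2\propto f_{p_k}(\delta_k)$ and $\sum_kn_k\sigma_k^2=n$. The \emph{separate Gaussian design} is defined in the same way from (\ref{eq:PhiG}), without the restriction $m_k\le n_k$. Its $k$th block has independent $\mathcal N(0,\sigma_k^2/m_k)$ entries, with $\sigma_k^2\propto g_{p_k}(\delta_k)$.

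\subsection{Background on Least Squares}

Let $S$ be independent of $(\A,\bm w)$, with $|S\cap\I_k|/n_k\to p_k$ in probability. For the two separate designs, in probability,
\begin{equation}
\frac1n\|\A_S^{+}\bm w\|^2\to\Phi(\bm p)\quad\text{and}\quad\frac1n\|\A_S^{+}\bm w\|^2\to\Phi_G(\bm p),\quad\text{respectively}.\label{eq:LS}
\end{equation}
To see this, let $j=|S\cap\I_k|$, and let $\bm G_1\in\R^{m_k\times j}$ be standard Gaussian. By the Marchenko--Pastur law and the convergence of its lower edge, $\tr(\bm G_1^T\bm G_1)^{-1}\to p_k/(\delta_k-p_k)$, and $n\|(\bm G_1^T\bm G_1)^{-1}\|$ is bounded in probability. Block $k$ of the Gaussian design therefore contributes $c_kg_{p_k}(\delta_k)^2/\sigma_k^2$.

Any $j$ columns of $\bm O_k$ have the law of $\bm G_1(\bm G_1^T\bm G_1+\bm G_2^T\bm G_2)^{-1/2}$, where $\bm G_2\in\R^{(n_k-m_k)\times j}$ is an independent standard Gaussian matrix. Their inverse Gram matrix is similar to $\bm I+(\bm G_1^T\bm G_1)^{-1}\bm G_2^T\bm G_2$. Its eigenvalues are bounded in probability, and its trace is asymptotic to $n_kp_k(1-p_k)/(\delta_k-p_k)$. Block $k$ of the orthogonal design therefore contributes $c_kf_{p_k}(\delta_k)^2/\sigma_k^2$. Summing over $k$ gives (\ref{eq:LS}).

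\subsection{Background on Descent Cones}

For a polyhedral cone $F$, let $\beta(F)$ be its standard Gaussian measure within its linear span. Each face $F$ of a polyhedral cone $\D$ has a normal face $F^\diamond=\D^\circ\cap F^\perp$, which spans $F^\perp$. Here $\D^\circ$ is the polar cone. The \emph{intrinsic volumes}
\begin{equation}
v_j(\D)=\sum_{\dim F=j}\beta(F)\beta(F^\diamond)\label{eq:vj}
\end{equation}
form a probability distribution on the possible dimensions.

Let $\D_k$ be the cone of directions in which the $\ell_1$ norm does not increase at $\bm x_{\I_k}$. Let $J_1,\dots,J_s$ be independent of each other and of everything else, with $\PP\{J_k=j\}=v_j(\D_k)$. If $\|\bm x_{\I_k}\|_0/n_k\to\epsilon_k\in(0,1)$, then by \cite{ALMT}
\[
\frac{\E J_k}{n_k}\to M_k=M^{\#}(\epsilon_k)=\inf_{\alpha\ge0}\big\{\epsilon_k(1+\alpha^2)+(1-\epsilon_k)\E(|w_1|-\alpha)_+^2\big\}.
\]
Also $\operatorname{Var}J_k\le2\E J_k$ by \cite{MT}. Hence
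\begin{equation}
J_k/n_k\to M_k\quad\text{in probability}.\label{eq:J}
\end{equation}
The function $M^{\#}$ is an increasing bijection of $(0,1)$.

\section{Row Usage of A Given Matrix}

This section needs neither blocks nor limits. Fix $\A\in\R^{m\times n}$ and $\lambda>0$. Let $S$ contain each index $i$ independently with probability $\pi_i\in(0,1)$, and write $q_i=1-\pi_i$. Define
\begin{equation}
\tau_i=\E\big\{[(\A_S^T\A_S+\lambda\bm I)^{-1}]_{ii}\ \big|\ i\in S\big\},\qquad
\nu_i=\tau_i(\|\A_i\|^2+\lambda),\qquad
d_i=\frac{\pi_i\nu_i}{\nu_i-q_i}.\label{eq:di}
\end{equation}
We have $\nu_i\ge1$, so $\pi_i<d_i\le1$ and $f_{\pi_i}(d_i)^2=\pi_i\nu_i$. Thus $d_i$ is the number of rows per entry at which a separate orthogonal block would give the same product of error and power. We call it the \emph{row usage} of column $i$.

\begin{thm}\label{thm:rows}
For every matrix $\A$ and every $\lambda>0$, with $L=\|\A\|^2+\lambda$,
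\begin{equation}
\sum_id_i+\frac1{6L^2}\sum_{i,j}\pi_i\pi_j\Big(\frac{d_i}{\pi_i}-\frac{d_j}{\pi_j}\Big)^2\langle\A_i,\A_j\rangle^2\le m+2\lambda\sum_i\tau_i.\label{eq:rows}
\end{equation}
\end{thm}

\begin{rem}[\emph{The Cost of Mixing}]
The last term will be negligible at low noise, so the row usages essentially add up to at most $m$. The ratio $d_i/\pi_i$ counts rows per nonzero entry. Correlation between two columns with different ratios uses up additional rows.
\end{rem}

\subsection{Derivations}

Let $\bm b_1,\dots,\bm b_n\in\R^{m+n}$ be the columns of $[\A;\sqrt\lambda\bm I]$. They are linearly independent. Let $\bm P_T$ be the orthogonal projection onto the span of $\{\bm b_i:i\in T\}$, and set
\[
\ell_i=\|(\bm I-\bm P_{S\setminus i})\bm b_i\|,\qquad
\bm e_i=\frac{(\bm I-\bm P_{S\setminus i})\bm b_i}{\ell_i},\qquad
\xi_i=\begin{cases}1,&i\in S,\\-\pi_i/q_i,&i\notin S.\end{cases}
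\]
Both $\ell_i$ and $\bm e_i$ are independent of $\xi_i$. The Schur complement formula gives $\tau_i=\E\ell_i^{-2}$. Since $\ell_i\le\|\bm b_i\|$, this also confirms that $\nu_i\ge1$.

\begin{lem}\label{lem:orth}
The expectation $\E\{\xi_i\xi_j\langle\bm e_i,\bm e_j\rangle\}$ equals $\pi_i/q_i$ if $i=j$, and is zero otherwise.
\end{lem}

\begin{proof}
The case $i=j$ is immediate. For $i\ne j$, condition on $T=S\setminus\{i,j\}$. Let $\bm u$ and $\bm v$ be the unit vectors along $(\bm I-\bm P_T)\bm b_i$ and $(\bm I-\bm P_T)\bm b_j$, and let $\rho=\langle\bm u,\bm v\rangle\in(-1,1)$. Then $\bm e_i=\bm u$ if $j\notin S$, and $\bm e_i=(\bm u-\rho\bm v)/\sqrt{1-\rho^2}$ if $j\in S$. The formulas for $\bm e_j$ are symmetric. Hence $\langle\bm e_i,\bm e_j\rangle$ equals $\rho$, $0$ or $-\rho$ according as $S$ contains neither, one or both of $i,j$. The conditional expectation is
\[
q_iq_j\,\frac{\pi_i\pi_j}{q_iq_j}\,\rho-\pi_i\pi_j\rho=0.\qedhere
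\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rows}]
Put
\[
\alpha_i=\frac{d_i}{\pi_i}-1=\frac{q_i}{\nu_i-q_i}\in\Big(0,\frac{q_i}{\pi_i}\Big],\qquad\gamma_i=\alpha_i\sqrt{\tau_i}\,\ell_i,
\]
and consider the random matrices
\[
\bm Z_1=\sum_{i\in S}\alpha_i\sqrt{\tau_i}\,\bm e_i\bm b_i^T,\qquad
\bm Z_0=\sum_{i\notin S}\frac{\pi_i}{q_i}\alpha_i\sqrt{\tau_i}\,\bm e_i\bm b_i^T.
\]
We have $\bm P_S\bm Z_1=\bm Z_1$ and $\bm P_S\bm Z_0=\bm 0$. Also $\bm Z_1-\bm Z_0=\sum_i\xi_i\alpha_i\sqrt{\tau_i}\,\bm e_i\bm b_i^T$. Lemma \ref{lem:orth} therefore gives
\begin{equation}
\E\|\bm Z_1\|_F^2+\E\|\bm Z_0\|_F^2=\sum_i\frac{\pi_i\alpha_i^2\nu_i}{q_i}.\label{eq:energy}
\end{equation}
We examine the two terms on the left in turn.

For $i,j\in S$, the product $\langle\bm e_i,\bm b_j\rangle$ is $\ell_i$ if $i=j$ and zero otherwise. Hence $\tr\bm Z_1^2=\sum_{i\in S}\gamma_i^2$. With $\bm W=\bm Z_1-\bm Z_1^T$, it follows that
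\begin{equation}
\|\bm Z_1\|_F^2=\sum_{i\in S}\gamma_i^2+\tfrac12\|\bm W\|_F^2.\label{eq:Z1}
\end{equation}
The same relations give $\bm P_S=\sum_{i\in S}\ell_i^{-1}\bm b_i\bm e_i^T$, and $\bm Z_1^T\bm b_i=\gamma_i\bm b_i$ for $i\in S$.

Let $\bm\Pi$ be the projection onto the first $m$ coordinates, and let $\bm Y=(\bm I-\bm P_S)\bm\Pi$. Only $\bm b_i$ has a nonzero coordinate at position $m+i$, so that coordinate of $\bm e_i$ is $\sqrt\lambda/\ell_i$. Thus $\langle\bm e_i,\bm\Pi\bm b_i\rangle=\ell_i-\lambda/\ell_i$, and
\[
\|\bm Y\|_F^2=m-\sum_{i\in S}\Big(1-\frac{\lambda}{\ell_i^2}\Big),\qquad
\tr(\bm Z_0^T\bm Y)=\sum_{i\notin S}\frac{\pi_i}{q_i}\gamma_i\Big(1-\frac{\lambda}{\ell_i^2}\Big).
\]
Use $\|\bm Z_0\|_F^2\ge2\tr(\bm Z_0^T\bm Y)-\|\bm Y\|_F^2$ and the independence of $\ell_i$ and $\xi_i$ to obtain
\begin{equation}
\E\|\bm Z_0\|_F^2\ge\sum_i\pi_i\E\Big\{(1+2\gamma_i)\Big(1-\frac{\lambda}{\ell_i^2}\Big)\Big\}-m
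\ge\sum_i\pi_i\E(1+2\gamma_i)-m-2\lambda\sum_i\tau_i.\label{eq:Z0}
\end{equation}
The second step uses $\E\ell_i^{-1}\le\sqrt{\tau_i}$ and $\pi_i(1+2\alpha_i)\le2$.

By Jensen's inequality, $\E\ell_i\ge\tau_i^{-1/2}$, so $\E\gamma_i\ge\alpha_i$. Therefore
\[
\E(1+\gamma_i)^2\ge(1+\alpha_i)^2+\E(\gamma_i-\alpha_i)^2.
\]
The choice of $\alpha_i$ gives $\pi_i\{(1+\alpha_i)^2-\alpha_i^2\nu_i/q_i\}=d_i$. Substituting (\ref{eq:Z1}) and (\ref{eq:Z0}) into (\ref{eq:energy}) now yields
\begin{equation}
\sum_id_i+\E\Gamma\le m+2\lambda\sum_i\tau_i,\qquad
\Gamma=\tfrac12\|\bm W\|_F^2+\sum_{i\in S}(\gamma_i-\alpha_i)^2.\label{eq:Gamma}
\end{equation}

It remains to bound $\Gamma$ from below. For $i,j\in S$ we have $\bm b_i^T\bm W\bm b_j=(\gamma_i-\gamma_j)\langle\A_i,\A_j\rangle$. The squares of these numbers sum to at most $L^2\|\bm W\|_F^2$. Moreover, $\sum_j\langle\A_i,\A_j\rangle^2\le L^2$ for each $i$, and
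\[
(\alpha_i-\alpha_j)^2\le3\big\{(\gamma_i-\gamma_j)^2+(\gamma_i-\alpha_i)^2+(\gamma_j-\alpha_j)^2\big\}.
\]
It follows that $\sum_{i,j\in S}(\alpha_i-\alpha_j)^2\langle\A_i,\A_j\rangle^2\le6L^2\Gamma$. Taking expectations and using (\ref{eq:Gamma}) proves (\ref{eq:rows}).
\end{proof}

\section{Optimal Row and Power Allocation}\label{sec:alloc}

We first solve (\ref{eq:Phi}). Differentiation gives
\[
f_p'(t)=-\frac12\sqrt{\frac{p^3(1-p)}{t(t-p)^3}},
\]
so $f_p''$ is bounded below by a positive constant on $(p,1]$. For $\theta>0$, define $t_k>p_k$ and $\delta_k$ by
\begin{equation}
t_k(t_k-p_k)^3=\theta p_k^3(1-p_k),\qquad\delta_k=\min\{1,t_k\}.\label{eq:alloc}
\end{equation}
As $\theta$ increases, $\sum_kc_k\delta_k$ moves continuously from $\bar p$ to $1$. Choose $\theta$ so that this sum is $\delta$, and put $\mu=1/(2\sqrt\theta)$. Then $\delta_k$ minimizes $f_{p_k}(t)+\mu t$ on $(p_k,1]$. Hence, for some $\kappa>0$,
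\begin{equation}
f_{p_k}(t)+\mu t\ge f_{p_k}(\delta_k)+\mu\delta_k+\kappa(t-\delta_k)^2,\qquad p_k<t\le1.\label{eq:tangent}
\end{equation}
Summing with weights $c_k$ shows that (\ref{eq:alloc}) is the unique minimizer of (\ref{eq:Phi}). In the same way, strict convexity of $g_p$ shows that the unique minimizer of (\ref{eq:PhiG}) is given by
\begin{equation}
\delta_k(\delta_k-p_k)^3=\theta p_k^3,\qquad\sum_kc_k\delta_k=\delta.\label{eq:allocG}
\end{equation}

In both cases \emph{the ratio $\delta_k/p_k$ is strictly decreasing in $p_k$}. For (\ref{eq:alloc}), it is the smaller of $1/p_k$ and the root $r>1$ of $r(r-1)^3=\theta(1-p_k)/p_k$. For (\ref{eq:allocG}), it is the root of $r(r-1)^3=\theta/p_k$. Sparser blocks thus receive more rows per nonzero entry.

Now take $\pi_i=p_k$ for $i\in\I_k$, and define
\[
R_\lambda(\A)=\frac1n\E_S\tr(\A_S^T\A_S+\lambda\bm I)^{-1}=\frac1n\sum_i\pi_i\tau_i,\qquad
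X(\A)=\frac1n\sum_{k,l:\,p_k\ne p_l}\|\A_{\I_k}^T\A_{\I_l}\|_F^2.
\]

\begin{cor}\label{cor:oracle}
There are $C,a>0$, depending only on $\bm p$, the $c_k$ and $\delta$, such that whenever $\|\A\|_F^2\le n$ and $\lambda>0$,
\begin{equation}
\sqrt{(1+\lambda)R_\lambda(\A)}+C\lambda R_\lambda(\A)\ge\sqrt{\Phi(\bm p)}+\frac{aX(\A)}{(\|\A\|^2+\lambda)^2}-o(1).\label{eq:oracle}
\end{equation}
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\A$ and $\lambda$. In particular,
\begin{equation}
\liminf_{\lambda\to0}\,\liminf_{n\to\infty}\,\inf_{\|\A\|_F^2\le n}R_\lambda(\A)\ge\Phi(\bm p).\label{eq:oraclelim}
\end{equation}
\end{cor}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\sqrt{(1+\lambda)R_\lambda(\A)}\ge\frac1n\sum_i\sqrt{\pi_i\nu_i}=\frac1n\sum_if_{\pi_i}(d_i).
\]
Apply (\ref{eq:tangent}) with $t=d_i$, and then bound $\sum_id_i$ by (\ref{eq:rows}). With $C=2\mu/\min_kp_k$, the left side of (\ref{eq:oracle}) is at least
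\begin{equation}
\sqrt{\Phi(\bm p)}-o(1)+\frac\kappa n\sum_k\sum_{i\in\I_k}(d_i-\delta_k)^2
+\frac{\mu}{6nL^2}\sum_{i,j}\pi_i\pi_j\Big(\frac{d_i}{\pi_i}-\frac{d_j}{\pi_j}\Big)^2\langle\A_i,\A_j\rangle^2.\label{eq:slack}
\end{equation}
The $o(1)$ comes only from replacing $n_k/n$ and $m/n$ by their limits. For $i\in\I_k$ and $j\in\I_l$,
\[
\frac13\Big(\frac{\delta_k}{p_k}-\frac{\delta_l}{p_l}\Big)^2\le\Big(\frac{d_i}{\pi_i}-\frac{d_j}{\pi_j}\Big)^2+\frac{(d_i-\delta_k)^2}{p_k^2}+\frac{(d_j-\delta_l)^2}{p_l^2}.
\]
The left side is a positive constant when $p_k\ne p_l$. Multiply by $\langle\A_i,\A_j\rangle^2$, sum over such pairs, and use $\sum_j\langle\A_i,\A_j\rangle^2\le L^2$. This shows that the last two terms of (\ref{eq:slack}) add up to at least $aX(\A)/L^2$.
\end{proof}

\section{Reconstruction MSE and Its Derivation}

We state two results, one for the best decoder and one for $\ell_1$ decoding. Neither decoder is given the support.

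For the first result, let the entries of $\bm x$ be independent. An entry of block $k$ is zero with probability $1-\epsilon_k$, where $0<\epsilon_k<1$. Otherwise it is drawn from a fixed density $\varphi_k$ with finite variance and finite Fisher information. Gaussian and Laplace densities are examples. For a deterministic or random matrix $\A$, the normalized MSE of the best decoder is
\[
\mathcal E(\A,\sigma)=\frac1{n\sigma^2}\E\big\|\bm x-\E\{\bm x\mid\bm y,\A\}\big\|^2.
\]

\begin{thm}\label{thm:opt}
Under this signal model, suppose that $\bar\epsilon<\delta<1$. Consider matrices with $\|\A\|_F^2\le n$.
\begin{enumerate}
\item[(a)] $\liminf_{\sigma\to0}\liminf_{n\to\infty}\inf_{\A}\mathcal E(\A,\sigma)\ge\Phi(\bm\epsilon)$.
\item[(b)] The separate orthogonal design for $\bm\epsilon$ satisfies
\begin{equation}
\lim_{\sigma\to0}\limsup_{n\to\infty}\mathcal E(\A,\sigma)=\Phi(\bm\epsilon).\label{eq:attain}
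\end{equation}
\item[(c)] Suppose that a sequence of matrices, not depending on $\sigma$ and with uniformly bounded spectral norm, satisfies (\ref{eq:attain}). Then $\frac1n\E\|\A_{\I_k}^T\A_{\I_l}\|_F^2\to0$ whenever $\epsilon_k\ne\epsilon_l$.
\end{enumerate}
\end{thm}

For the second result, let $\bm x$ be any deterministic signal with $\|\bm x_{\I_k}\|_0/n_k\to\epsilon_k\in(0,1)$. The decoder is the blockwise form of the constrained LASSO studied in \cite{OTH}:
\begin{equation}
\hat{\bm x}\in\arg\min\big\{\|\bm y-\A\bm u\|:\ \|\bm u_{\I_k}\|_1\le\|\bm x_{\I_k}\|_1\text{ for all }k\big\}.\label{eq:lasso}
\end{equation}
Its low-noise error is the random variable
\[
\mathcal L(\A)=\lim_{\sigma\to0}\max_{\hat{\bm x}}\frac{\|\hat{\bm x}-\bm x\|^2}{n\sigma^2}\in[0,\infty],
\]
where the maximum is over the solutions of (\ref{eq:lasso}). We show below that the limit exists. Sending $\sigma$ to zero is the same as sending the amplitudes to infinity, as in the least favorable prior of \cite{DMM,ZD}.

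Call a random matrix \emph{block invariant} if its law is unchanged when each $\A_{\I_k}$ is multiplied on the right by an arbitrary fixed orthogonal matrix. Call it \emph{block Gaussian} if its columns are independent and $\A_i\sim\mathcal N(\bm 0,\bm\Sigma_k)$ for $i\in\I_k$. The covariances $\bm\Sigma_k$ are arbitrary. Block Gaussian matrices are block invariant.

\begin{thm}\label{thm:l1}
Suppose that $\bar M<\delta<1$, and let $\eta>0$.
\begin{enumerate}
\item[(a)] Every sequence of block invariant matrices with $\|\A\|_F^2\le n$ satisfies $\PP\{\mathcal L(\A)\ge\Phi(\bm M)-\eta\}\to1$. For the separate orthogonal design for $\bm M$, $\mathcal L(\A)\to\Phi(\bm M)$ in probability.
\item[(b)] Every sequence of block Gaussian matrices with $\E\|\A\|_F^2\le n$ satisfies $\PP\{\mathcal L(\A)\ge\Phi_G(\bm M)-\eta\}\to1$. For the separate Gaussian design for $\bm M$, $\mathcal L(\A)\to\Phi_G(\bm M)$ in probability.
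\end{enumerate}
\end{thm}

\begin{rem}[\emph{Earlier Formulas}]
The design of \cite{ZD} is block Gaussian with $\bm\Sigma_k=\sigma_k^2\bm I/m$. For a single block, the values attained in Theorem \ref{thm:l1} are those of \cite{TH,OTH}, and $\Phi(\epsilon)$ is the MANOVA noise amplification whose optimality is conjectured in \cite{HGMZ}.
\end{rem}

\begin{rem}[\emph{Scope of Block Invariance}]
Any fixed matrix becomes block invariant when the sparsity basis of each block is chosen uniformly at random. The rates $\epsilon_k$ need not be distinct, and by (\ref{eq:alloc}) and (\ref{eq:allocG}), subdividing a block changes neither $\Phi$ nor $\Phi_G$. Part (b) therefore covers all variance profiles with a fixed number of column groups, including spatially coupled ones, when (\ref{eq:lasso}) has one constraint for each group.
\end{rem}

\subsection{Proof of Theorem \ref{thm:opt}}

\emph{Parts (a) and (c).} Let $K$ bound the Fisher informations of the $\varphi_k$, and put $\lambda=K\sigma^2$. Reveal the support $S$ to the decoder. Given $(\A,S)$, the Bayesian Cram\'er--Rao inequality \cite{VT} states that every estimator of $\bm x_S$ has expected squared error at least $\sigma^2\tr(\A_S^T\A_S+\lambda\bm I)^{-1}$. Hence $\mathcal E(\A,\sigma)\ge\E R_\lambda(\A)$, with $\bm p=\bm\epsilon$. The left side of (\ref{eq:oracle}) is concave and increasing in $R_\lambda$, so
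\[
\sqrt{(1+\lambda)\mathcal E(\A,\sigma)}+C\lambda\,\mathcal E(\A,\sigma)\ge\sqrt{\Phi(\bm\epsilon)}+\E\frac{aX(\A)}{(\|\A\|^2+\lambda)^2}-o(1).
\]
Let $n\to\infty$ and then $\sigma\to0$. Dropping the term with $X(\A)$ gives (a), and keeping it gives (c).

\emph{Part (b).} We show that the support can be estimated well enough to match (\ref{eq:LS}). Below, ``with high probability'' refers to $n\to\infty$ with $\sigma$ fixed. Choose $\epsilon_k'\in(\epsilon_k,\delta_k)$, and call $T\subset[n]$ \emph{small} if $|T\cap\I_k|\le\epsilon_k'n_k$ for all $k$. Let $\R^T$ be the space of vectors supported on $T$. There is a constant $b>0$, independent of $\sigma$, such that with high probability
\begin{equation}
\|\A\bm u\|\ge b\|\bm u\|\quad\text{for all small $T$ and all }\bm u\in\R\bm x+\R^T.\label{eq:RL}
\end{equation}
This follows from a union bound, as in \cite{WV}. Write $\bm O_k=(\bm G\bm G^T)^{-1/2}\bm G$, with $\bm G\in\R^{m_k\times n_k}$ standard Gaussian. Then $\|\bm O_k\bm u\|\ge\|\bm G\bm u\|/\|\bm G\|$, and $\|\bm G\|\le3\sqrt{n_k}$ with high probability. On a fixed subspace of dimension $d\le m_k-4$, and for $t\ge1$, the least singular value of $\bm G$ is below $(m_k-d+1)/(et\sqrt{m_k})$ with probability at most $t^{-(m_k-d+1)}$ \cite[Prop.~10.4]{HMT}. Given $\bm x$, at most $2^{n_k}$ subspaces occur in block $k$, each of dimension at most $\epsilon_k'n_k+1$. A large constant $t$ therefore gives (\ref{eq:RL}).

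Draw $\bm x'$ from the posterior law of $\bm x$ given $(\bm y,\A)$. Let $S'$ be its support, and put $\bm w'=(\bm y-\A\bm x')/\sigma$. The triple $(\A,\bm x',\bm w')$ has the same law as $(\A,\bm x,\bm w)$. Thus, with high probability, $S'$ is small and (\ref{eq:RL}) gives
\[
\|\bm x-\bm x'\|\le\sigma\|\bm w-\bm w'\|/b\le3\sigma\sqrt n/b.
\]
Now
\[
|S\setminus S'|\le\#\{i:0<|x_i|\le\sqrt\sigma\}+\|\bm x-\bm x'\|^2/\sigma,
\]
and the same holds with the two signals exchanged. By the law of large numbers, with high probability both $|S\setminus S'|$ and $|S'\setminus S|$ are at most $\eta n$, where $0<\eta=\eta(\sigma)\to0$ as $\sigma\to0$. Take $\sigma$ so small that $\eta<1/2$ and $S\cup S'$ is small with high probability.

Let $\hat{\bm x}^T\in\R^T$ be the least-squares estimate on $T$. Condition on $(\A,\bm x)$, and fix $T\supset S$ with $|T\setminus S|\le\eta n$. The vector $\A(\hat{\bm x}^T-\hat{\bm x}^S)/\sigma$ is the projection of $\bm w$ onto a fixed subspace of dimension at most $\eta n$. There are at most $e^{nH(\eta)}$ such sets $T$, where $H$ is the binary entropy in nats. Since $\PP\{\chi_d^2>t\}\le2^{d/2}e^{-t/4}$, with high probability all of them satisfy
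\[
\|\A(\hat{\bm x}^T-\hat{\bm x}^S)\|^2\le4\sigma^2n(H(\eta)+\eta).
\]
By equality in law, the same statement holds with $S'$ in place of $S$. Take $T=S\cup S'$ in both statements and apply (\ref{eq:RL}). With high probability,
\[
\|\hat{\bm x}^{S'}-\hat{\bm x}^S\|\le\frac{4\sigma}{b}\sqrt{n(H(\eta)+\eta)}.
\]
By (\ref{eq:LS}), $\|\hat{\bm x}^S-\bm x\|^2/(n\sigma^2)\to\Phi(\bm\epsilon)$ in probability.

Finally, project $\hat{\bm x}^{S'}$ onto the ball of radius $r\sqrt n$, where $r^2>\max_i\E x_i^2$. With high probability $\bm x$ lies in this ball, and then the projection does not increase the error. The squared error is always at most $2r^2n+2\|\bm x\|^2$, and $\|\bm x\|^2/n$ is uniformly integrable. The exceptional events thus contribute $o(n)$ to the expected squared error. The posterior mean is at least as good as this randomized estimator, so
\[
\limsup_{n\to\infty}\sqrt{\mathcal E(\A,\sigma)}\le\sqrt{\Phi(\bm\epsilon)}+\frac4b\sqrt{H(\eta)+\eta}.
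\]
Letting $\sigma\to0$ and using (a) proves (b).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:l1}}

Let $\D=\D_1\times\cdots\times\D_s$, and consider
\begin{equation}
\min_{\bm h\in\D}\|\bm w-\A\bm h\|.\label{eq:cone}
\end{equation}
Minimizers exist because $\A\D$ is polyhedral. In the variable $\bm h=(\bm u-\bm x)/\sigma$, the feasible set of (\ref{eq:lasso}) is contained in $\D$. It contains any given bounded part of $\D$ once $\sigma$ is small. Hence $n\mathcal L(\A)$ is the supremum of $\|\bm h\|^2$ over the minimizers of (\ref{eq:cone}). It is finite exactly when $\ker\A\cap\D=\{\bm 0\}$.

For $\bm j=(j_1,\dots,j_s)$, let $\A_{[\bm j]}$ consist of the first $j_k$ columns of each block. Call $\bm j$ \emph{regular} if $\A_{[\bm j']}$ almost surely has full column rank, where $j_k'=\min\{j_k+1,n_k\}$. The next lemma identifies (\ref{eq:cone}) with ordinary least squares on $\bm J=(J_1,\dots,J_s)$ columns. Its proof adapts the decomposition by faces behind the chi-bar-squared law \cite{Sha,MT}.

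\begin{lem}\label{lem:face}
Let $\A$ be block invariant, with any number of rows. For every Borel set $E\subset\R$,
\[
\PP\{\text{(\ref{eq:cone}) has a unique minimizer $\bm h$, and }\|\bm h\|\in E\}\ge\PP\{\bm J\text{ is regular, and }\|\A_{[\bm J]}^+\bm w\|\in E\}.
\]
If $\A$ almost surely has full column rank, then $\|\bm h\|$ and $\|\A_{[\bm J]}^+\bm w\|$ have the same law.
\end{lem}

\begin{proof}
Fix a face $F=\prod_kF_k$ whose vector of dimensions $\bm j$ is regular. Let $V_k$ be the span of $F_k$. Let $\bm h^F$ minimize $\|\bm w-\A\bm h\|$ over $\prod_kV_k$, and put $\bm z^F=\A^T(\bm w-\A\bm h^F)$. Their blocks satisfy $\bm h_k^F\in V_k$ and $\bm z_k^F\in V_k^\perp$. By block invariance, $\|\bm h^F\|$ has the law of $\|\A_{[\bm j]}^+\bm w\|$. By regularity, almost surely $\A$ is injective on $\prod_kV_k$, $\bm h_k^F\ne\bm 0$ if $j_k>0$, and $\bm z_k^F\ne\bm 0$ if $j_k<n_k$.

Let $\bm U$ act by independent Haar orthogonal maps on each $V_k$ and each $V_k^\perp$. Replacing $\A$ by $\A\bm U$ preserves its law and replaces $(\bm h^F,\bm z^F)$ by $(\bm U^T\bm h^F,\bm U^T\bm z^F)$. Hence, given their norms, the vectors $\bm h_k^F$ and $\bm z_k^F$ have independent uniform directions in their subspaces. The event
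\[
\Omega_F=\{\bm h_k^F\in\operatorname{relint}F_k\text{ and }\bm z_k^F\in\operatorname{relint}F_k^\diamond\text{ for all }k\}
\]
thus has probability $\prod_k\beta(F_k)\beta(F_k^\diamond)$ and is independent of $\|\bm h^F\|$.

On $\Omega_F$, the vector $\bm h^F$ satisfies the optimality conditions of (\ref{eq:cone}). Any minimizer $\bm h$ has $\A\bm h=\A\bm h^F$, so $\langle\bm z^F,\bm h\rangle=0$. Since $\bm z^F$ is in the relative interior of the normal face, this forces $\bm h\in F$. Injectivity then gives $\bm h=\bm h^F$. The minimizer is therefore unique, and the events $\Omega_F$ are disjoint up to null sets. Summing over $F$ and using (\ref{eq:vj}) proves the inequality. If $\A$ has full column rank, every $\bm j$ is regular. Applying the inequality to $E$ and to its complement then gives equality.
\end{proof}

\emph{The separate designs.} Both designs are block invariant, and $\bm j$ is regular whenever $j_k<m_k$ for all $k$. By (\ref{eq:J}), $\bm J$ has this property with probability tending to one. Lemma \ref{lem:face} and (\ref{eq:LS}) give the two stated limits.

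\emph{Reduction of the lower bounds.} Let $\A$ be any block invariant matrix. Append to it the rows $\zeta\bm U_0$, where $\zeta>0$ and $\bm U_0$ is an independent Haar orthogonal matrix of order $n$. Append $n$ independent standard Gaussian entries to $\bm w$. The enlarged matrix is block invariant and has full column rank. Let $\bm h^\zeta$ be the minimizer of the enlarged problem (\ref{eq:cone}). By Lemma \ref{lem:face}, $\|\bm h^\zeta\|^2$ has the law of
\[
\bm\omega^T(\A_{[\bm J]}^T\A_{[\bm J]}+\zeta^2\bm I)^{-1}\bm\omega,
\]
where $\bm\omega$ is an independent standard Gaussian vector.

If $\mathcal L(\A)<\infty$, then $\|\A\bm h\|/\|\bm h\|$ is bounded away from zero on $\D\setminus\{\bm 0\}$. Comparison with $\bm h=\bm 0$ shows that $\bm h^\zeta$ stays bounded as $\zeta\to0$, and its limit points minimize (\ref{eq:cone}). Thus $\limsup_{\zeta\to0}\|\bm h^\zeta\|^2\le n\mathcal L(\A)$ in all cases. By Fatou's lemma, for every $\lambda>0$ and every $t$,
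\[
\PP\{\mathcal L(\A)<t\}\le\PP\big\{\bm\omega^T(\A_{[\bm J]}^T\A_{[\bm J]}+\lambda\bm I)^{-1}\bm\omega<nt\big\}.
\]
Given $(\A,\bm J)$, this quadratic form has variance at most $2n/\lambda^2$ and mean
\[
Q_\lambda=\tr(\A_{[\bm J]}^T\A_{[\bm J]}+\lambda\bm I)^{-1}.
\]
It therefore suffices to bound $Q_\lambda/n$ from below in probability, for some fixed $\lambda$.

\emph{Lower bound in (a).} Write $\A=\bm B\bm U$ in law, where $\bm B$ is a copy of $\A$ and $\bm U$ is block diagonal with independent Haar blocks. Condition on $\bm B$. For a subspace $V$, let $\psi(V)$ be the trace of the inverse of the compression of $\bm B^T\bm B+\lambda\bm I$ to $V$. Then $Q_\lambda$ has the law of $\psi(V)$, where $V$ is spanned by $J_k$ independent standard Gaussian vectors in each $\R^{\I_k}$.

By eigenvalue interlacing, enlarging a subspace by one dimension increases $\psi$ by an amount in $[0,1/\lambda]$. This has two consequences. First, the Efron--Stein inequality gives $\operatorname{Var}(Q_\lambda\mid\bm B,\bm J)\le n/\lambda^2$. Second, let $S$ have rates $\bm p=\bm M$. Comparing the spans of $J_k$ and of $|S\cap\I_k|$ vectors from the same Gaussian sequences gives
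\[
\E\{Q_\lambda\mid\bm B,\bm J\}\ge n\,\E_{\bm U}R_\lambda(\bm B\bm U)-\frac1\lambda\sum_k\E_S\big||S\cap\I_k|-J_k\big|.
\]
The last sum is $o(n)$ in probability by (\ref{eq:J}). The bound (\ref{eq:oraclelim}) applies to every $\bm B\bm U$. Hence, for small $\lambda$, $Q_\lambda/n\ge\Phi(\bm M)-\eta/2$ with probability tending to one.

\emph{Lower bound in (b).} Fix an integer $N$, and extend block $k$ to $Nn_k$ independent $\mathcal N(\bm 0,\bm\Sigma_k)$ columns. This leaves $Q_\lambda$ unchanged. The traces $\tr\bm\Sigma_k$ are bounded, so the squared Frobenius norm of the extended matrix has mean at most $Nn$ and variance $O(n)$. Scaling it down, when necessary, to meet the budget $Nn$ preserves block invariance and changes $Q_\lambda$ by a factor that tends to one in probability.

The preceding argument now applies with dimension $Nn$, rates $\bm M/N$ and measurement ratio $\delta/N$. Write $\Phi_N$ for the value of (\ref{eq:Phi}) with these parameters. For small $\lambda$ we get $Q_\lambda/n\ge N\Phi_N-\eta/4$ with probability tending to one. The substitution $\delta_k\mapsto\delta_k/N$ in (\ref{eq:Phi}) shows that $N\Phi_N\ge(1-1/N)\Phi_G(\bm M)$. Taking $N$ large completes the proof.\hfill$\square$

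\section{Discussion}

\subsection{Gain over Power Allocation}

The three values satisfy
\[
\Phi(\bm p)<\Phi_G(\bm p)\le\Phi_0(\bm p),
\]
with equality on the right only when all $p_k$ are equal. The first inequality follows from $f_p(\min\{t,1\})<g_p(t)$. For the second, $\Phi_0$ is the objective of (\ref{eq:PhiG}) at the proportional split. That split has constant $\delta_k/p_k$, so it is not the minimizer when the $p_k$ differ.

This gain is also available with the decoder and the criterion of \cite{ZD}. By the formula from \cite{DMM} quoted in Section II, standard AMP on each block of the separate Gaussian design has minimax MSE $\sigma^2\Phi_G(\bm M)$. It does not need the norms $\|\bm x_{\I_k}\|_1$.

For blocks of equal length the gain from rows alone can be modest. Take $c_1=c_2=1/2$, $\bm M=(0.48,0.02)$ and $\delta=0.3$. Then $\Phi_0\approx1.044$. The split $(\delta_1,\delta_2)=(0.57,0.03)$ gives about $0.989$ in (\ref{eq:PhiG}) and $0.562$ in (\ref{eq:Phi}).

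\subsection{Behavior near the Phase Transition}

Let $\Delta=\delta-\bar M\to0$. By (\ref{eq:allocG}), the spare rows $\delta_k-M_k$ become proportional to $M_k^{2/3}$. Since $g_{M_k}(\delta_k)\sim M_k/\sqrt{\delta_k-M_k}$, so do the optimal powers. A two-thirds law thus replaces the square-root law of \cite{ZD}, and
\[
\Delta\,\Phi_G(\bm M)\to\Big(\sum_kc_kM_k^{2/3}\Big)^3,\qquad
\Delta\,\Phi_0(\bm M)\to\bar M\Big(\sum_kc_k\sqrt{M_k}\Big)^2.
\]
The ratio of these limits is unbounded even for two blocks. For $0<t<1/2$, take $c_1=t^2$, $M_1=1/2$ and $M_2=t^3$. The first limit is at most $8t^6$ and the second is at least $t^5/2$. For such a short dense block beside a long sparse one, the limiting ratio $\Phi_0/\Phi_G$ is at least $1/(16t)$.

\section{Conclusion}

At low noise, the blocks of a non-uniformly sparse signal gain nothing from sharing measurements. We proved this over all matrices and decoders for independent entries with smooth amplitude distributions, and over block invariant ensembles for $\ell_1$-constrained least squares. Both optima are given by the same function $\Phi$, evaluated at $\epsilon_k$ in the first case and at $M^{\#}(\epsilon_k)$ in the second. The decoder in Theorem \ref{thm:opt} is not claimed to be efficient. We have not determined the best design at a fixed noise level, or the best design for $\ell_1$ decoding without block invariance.

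\end{document}
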